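# Boosting at the Optimal Rate for Exponentially Many Soft Margins at Once

Claude

*Autonomous unpublished manuscript*

## Abstract

The SoftBoost algorithm of Warmuth, Glocer and Rätsch brings the soft margin within $\delta$ of the weak learner's guarantee $g$ in $\lceil 2\ln(N/\nu)/\delta^2\rceil$ iterations. That theorem concerns one set of $N$ examples, one capping parameter $\nu$ and one accuracy $\delta$. We remove all three restrictions and lower the bound at the same time.

Fix $\nu/N$, and let $\mathcal G$ be a family of possibly overlapping subsets of the sample. After $T$ calls to the weak learner, our algorithm holds a single convex combination whose soft margin on every $G\in\mathcal G$, for every capping parameter $\mu\in[\nu,|G|]$, is at least
$$g-\frac{\kappa(\mu/|G|)+o(1)}{\sqrt T},$$
provided that $\ln|\mathcal G|=o(T/\ln^3T)$. Here $\kappa(\beta)\le\sqrt{2\ln(1/\beta)}$ is the mean of the upper $\beta$-tail of a standard normal variable. The algorithm is told neither $g$ nor $\delta$ nor $T$.

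We show that $\kappa$ is the best possible constant even for one subset and one capping parameter. We also show that the statement fails when $\ln|\mathcal G|$ is any positive fraction of $T$.

## 1 Introduction

Generalization bounds for voting classifiers depend on the lower tail of the margin distribution [21]. On noisy data it is therefore natural to maximize the *soft margin*, which is the average of the $\nu$ smallest among the $N$ margins. Suppose a weak learner achieves edge $g$ on every distribution with weights at most $1/\nu$. Warmuth, Glocer and Rätsch [23, Theorem 2] proved that SoftBoost then reaches soft margin $g-\delta$ within $\lceil 2\ln(N/\nu)/\delta^2\rceil$ iterations. Entropy regularized LPBoost [24], its corrective version [22] and the Frank–Wolfe boosters of [18] have bounds of the same order. Lower bounds for the hard margin appear in [15, 13].

Often more than one soft margin matters. One may want large margins within each class, within each demographic group, or within every region described by a short rule, and the right capping parameter is rarely known in advance. Suppose we have $M$ such requirements, each given by a subset $G$ and a parameter $\mu\ge\nu$. The soft margin of the whole sample is a lower bound for all of them, so one option is to run SoftBoost unchanged. Another is to run it on pairs consisting of a requirement and an example. Together these give about
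$$\frac{2}{\delta^2}\,\min\Big\{\ln\frac N\nu,\ \ \ln M+\max\ln\frac{|G|}{\mu}\Big\}\tag{1}$$
iterations. Online methods for overlapping groups likewise pay for $\ln M$ in their leading term [2].

We show that boosting need not pay this price. For fixed $\nu/N$ and fixed requirements, our algorithm, TeamBoost, meets all of them with one combined hypothesis after
$$\frac{\max\kappa(\mu/|G|)^2}{\delta^2}+\tilde O(\delta^{-3/2})\tag{2}$$
iterations. The leading term is what the hardest requirement costs by itself in the worst case. It stays the same when $M$ is almost exponential in the number of iterations. Each requirement converges at its own optimal rate, and the stopping time need not be known. In contrast, an unknown horizon raises the optimal constant for prediction with two experts [14], and no fixed-step subgradient method is optimal at every horizon [25].

The construction uses several earlier ideas. Binomial and Gaussian potentials for a single objective go back to Freund [9, 10, 11]. Drifting game and quantile regret analyses [16, 20] control all quantiles of one population, with larger constants. Our objective uses the Gaussian isoperimetric function (see [3]). We reduce to finitely many mixtures of requirements by Maurey's sampling argument [19], and combine the corresponding boosters with the Prod update [6], in the spirit of MetaGrad [8].

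Prod alone handles only $\ln M=o(\sqrt T)$ in our analysis. To go further we smooth the weights with a Gaussian process indexed by the boosters' entire trajectories. This step draws on Gaussian smoothing [1], on the stability of Steiner points [4], and on dyadic decompositions as used in [7]. It is related to recent work showing that convex optimization over small domains can beat mirror descent [5, 17].

Section 2 fixes notation and Section 3 proves the lower bounds. Section 4 describes TeamBoost and proves its iteration bound. Section 5 compares the bounds numerically, and Section 6 lists what remains open.

## 2 Preliminaries

The sample consists of $N$ examples $(x_n,y_n)$ with $y_n=\pm1$. We identify a hypothesis $h$ with values in $[-1,1]$ with the vector $\mathbf u$ given by $u_n=y_nh(x_n)$. Its *edge* on a distribution $\mathbf d$ in the simplex $\mathcal P^N$ is $\mathbf d\cdot\mathbf u$. Fix $\nu\in[1,N]$ and put
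$$\Lambda=N/\nu,\qquad \mathcal D=\{\mathbf d\in\mathcal P^N:\mathbf d\le\tfrac1\nu\mathbf 1\}.$$
We write $|\mathbf x|$ for the Euclidean norm and $\|\mathbf x\|_N=\sqrt N\,|\mathbf x|$. Then $\|\mathbf x\|_1\le\|\mathbf x\|_N$, and $\|\mathbf d\|_N^2\le\Lambda$ for $\mathbf d\in\mathcal D$.

A *cap* is a vector $\mathbf b\in[0,1/\nu]^N$ with $\|\mathbf b\|_1\ge1$. It defines the set $\mathcal D_{\mathbf b}=\{\mathbf d\in\mathcal P^N:\mathbf d\le\mathbf b\}\subseteq\mathcal D$. The corresponding soft margin of a convex combination $\mathbf w$ of hypotheses $\mathbf u^m$ is
$$\rho_{\mathbf b}(\mathbf w)=\max_\rho\Big\{\rho-\sum_nb_n\Big(\rho-\sum_mw_mu^m_n\Big)_+\Big\}=\min_{\mathbf d\in\mathcal D_{\mathbf b}}\sum_mw_m\,\mathbf d\cdot\mathbf u^m .\tag{3}$$
The two expressions agree by linear programming duality. The cap $\mathbf 1/\nu$ gives the soft margin of [23]. The cap $\mathbf 1_G/\mu$, with $\nu\le\mu\le|G|$, gives the soft margin on the subset $G$ with parameter $\mu$. Other caps describe reweighted samples.

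Let $Z$ be standard normal, with density $\phi$ and distribution function $\Phi$. The Gaussian isoperimetric function is $I(p)=\phi(\Phi^{-1}(p))$, with $I(0)=I(1)=0$. It satisfies $0\le I\le\frac12$, and $I''=-1/I$ on $(0,1)$. Define
$$\kappa(\beta)=\frac{I(\beta)}\beta=\mathbb E\big[Z\mid Z\ge\Phi^{-1}(1-\beta)\big],\qquad \kappa_{\mathbf b}=\kappa\big(1/\|\mathbf b\|_1\big).$$
The function $\kappa$ is continuous and strictly decreasing on $(0,1]$, with $\kappa(1)=0$. Jensen's inequality on the tail event gives $e^{\kappa^2}\le \mathbb E e^{\kappa Z}/\beta=e^{\kappa^2/2}/\beta$. Hence $\kappa(\beta)^2\le2\ln(1/\beta)$, with strict inequality for $\beta<1$. In particular $\kappa_{\mathbf b}^2\le2\ln\Lambda$.

**The weak learner.** As in [23], the oracle answers every $\mathbf d\in\mathcal D$ with a hypothesis of edge at least $g$, where $g$ is unknown. It is otherwise arbitrary, and it may be queried only in $\mathcal D$. All soft margins are compared with this one number $g$. We write $\gamma_t$ for the edge obtained in iteration $t$, and $\widehat\gamma_t=\min_{m\le t}\gamma_m\ge g$.

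## 3 Lower bounds

We first establish two limits: the best rate for a single cap, and the number of caps beyond which the individual rates cannot all be met. As in [15, 13], the bounds hold for every sparse combination, and so they apply to every boosting algorithm.

Let $\Lambda\ge1$, let $T,N_0$ be positive integers, let $k\le T$ be odd, and put $H=\lceil12\Lambda T^2/k\rceil$. The examples are the pairs $(i,\omega)\in\{1,\dots,N_0\}\times\{\pm1\}^H$, and $\nu=N/\Lambda$. There are $H$ hypotheses, given by $u^m_{(i,\omega)}=\omega_m$.

**Theorem 1** *On this sample, the oracle that returns a hypothesis of maximum edge has guarantee $g=-\sqrt{k/12}\,/T$.*

*(a) Let $k=1$, and let $\mathbf b$ be any cap that depends only on $i$. Every convex combination $\mathbf w$ of at most $T$ hypotheses has*
$$\rho_{\mathbf b}(\mathbf w)\le g-\frac{\kappa_{\mathbf b}}{\sqrt T}+\frac{2\Lambda}T.$$

*(b) Let $\Lambda\ge2$. There is a family of at most $(36\Lambda T^2/k^2)^k$ caps of the form $\mathbf 1_G/|G|$, all with $\kappa_{\mathbf b}=0$, such that every such $\mathbf w$ has $\rho_{\mathbf b}(\mathbf w)\le g-\sqrt{k/12}\,/T$ for one of them.*

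*Proof.* Expectations are over uniform $\omega$. The average $\bar{\mathbf u}$ of all hypotheses has $|\bar{\mathbf u}|^2=N/H$. So for $\mathbf d\in\mathcal D$ the maximum edge is at least $\mathbf d\cdot\bar{\mathbf u}\ge-\sqrt{\Lambda/H}\ge g$.

(a) Let $\beta=1/\|\mathbf b\|_1\ge1/\Lambda$. The function $\mathbf w\mapsto\mathbb E(\rho-\omega\cdot\mathbf w)_+$ is convex and symmetric. Among convex combinations of $T$ given hypotheses it is therefore smallest for equal weights. The mean central limit theorem [12] says that a standardized sum of $T$ independent signs is within Wasserstein-1 distance $1/\sqrt T$ of $Z$. Thus
$$\mathbb E(\rho-\omega\cdot\mathbf w)_+\ \ge\ \mathbb E\Big(\rho-\frac Z{\sqrt T}\Big)_+-\frac1T\ \ge\ \beta\rho+\frac{I(\beta)}{\sqrt T}-\frac1T ,$$
where the last step integrates over $\{Z\le\Phi^{-1}(\beta)\}$ only. By (3), $\rho_{\mathbf b}(\mathbf w)\le-\kappa_{\mathbf b}/\sqrt T+\Lambda/T$. The claim follows because $g\ge-\Lambda/T$.

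(b) For each set $A$ of $k$ hypotheses let $G_A=\{(i,\omega):\sum_{m\in A}\omega_m<0\}$. It has size $N/2\ge\nu$, and there are $\binom Hk\le(36\Lambda T^2/k^2)^k$ such sets. Hölder's inequality with the second and fourth moments gives $\mathbb E|\sum_{m\in A}\omega_m|\ge\sqrt{k/3}$. So the mean of $\omega_m$ on $G_A$ is at most $-1/\sqrt{3k}$ for $m\in A$, and it is zero for $m\notin A$.

Let $A$ index the $k$ largest weights of $\mathbf w$, which sum to at least $k/T$. The average margin on $G_A$ is then at most $-\sqrt{k/3}\,/T=2g$. $\square$

Taking $k\approx\theta T$ in (b) gives $\exp(O(T\theta\ln(\Lambda/\theta)))$ caps and an excess gap of order $\sqrt{\theta/T}$. Hence for every $c>0$, families of size $e^{cT}$ rule out simultaneous gaps of $(\kappa_{\mathbf b}+o(1))/\sqrt T$.

The sign of $g$ plays no role. Replacing each $\mathbf u$ by $T^{-1/2}\mathbf 1+(1-T^{-1/2})\mathbf u$ makes the guarantee positive and multiplies all gaps by $1-T^{-1/2}$.

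## 4 TeamBoost

TeamBoost runs many totally corrective boosters, called *workers*. Each worker proposes a distribution. One mixture of the proposals is sent to the oracle, and all active workers receive the answer.

A worker is responsible for an average of $K$ caps $\mathbf b^1,\dots,\mathbf b^K$, enlarged by a radius $\epsilon\in[0,1]$. For $\mathbf p\in[0,1]^{K\times N}$ let $d(\mathbf p)_n=\frac1K\sum_kb^k_np_{kn}$. A *state* is a pair $(\mathbf p,\mathbf q)$ such that
$$\sum_nb^k_np_{kn}=1\ \text{ for all }k,\qquad\mathbf q\in\mathcal D,\qquad\|\mathbf q-\mathbf d(\mathbf p)\|_N\le\epsilon .$$
The states form a nonempty compact convex set. In place of the relative entropy of SoftBoost we use the concave objective
$$J(\mathbf p,\mathbf q)=\frac1K\sum_{k,n}b^k_nI(p_{kn})+\sqrt{\epsilon^2-\|\mathbf q-\mathbf d(\mathbf p)\|_N^2}\,.\tag{4}$$
By Jensen's inequality $0\le J\le\bar\kappa+\epsilon$, where $\bar\kappa=\frac1K\sum_k\kappa_{\mathbf b^k}$.

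---

**Algorithm 1** Worker with caps $\mathbf b^1,\dots,\mathbf b^K$, radius $\epsilon$ and accuracy $\delta$

1. **Initialize:** Let $(\mathbf p^0,\mathbf q^0)$ maximize $J$ over all states. Propose $\mathbf q^0$.
2. **On receiving its $j$-th hypothesis, in iteration $t$:** Consider the states with $\mathbf q\cdot\mathbf u\le\widehat\gamma_t-\delta$ for all $j$ hypotheses $\mathbf u$ received.

   (a) If there is no such state, retire.

   (b) Otherwise let $(\mathbf p^j,\mathbf q^j)$ maximize $J$ among them. Propose $\mathbf q^j$.

---

For $j\ge1$ let $j^-$ be $j$ with its lowest nonzero binary digit set to zero. The *record* of a worker after $j$ hypotheses is
$$\mathbf X=\sqrt N\,\big(\mathbf q^0,\ \mathbf q^1-\mathbf q^{1^-},\ \dots,\ \mathbf q^j-\mathbf q^{j^-}\big)\in\mathbb R^{N(j+1)}.$$

The input to TeamBoost is a nonempty family $\mathcal B_T$ of $M_T$ caps for each horizon $T$. The families may all be the same. We set
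$$R=1+\sqrt{2\ln\Lambda},\qquad\ell=2+\log_2T,\qquad S=64\Lambda R\ell^3,\qquad\epsilon_T=\Big(\frac{S\,(S+4\Lambda\ln M_T)}T\Big)^{1/4}.\tag{5}$$
Each $T$ with $\epsilon=\epsilon_T\le\frac14$ has a *team*, with parameters
$$\tau=T+1-\lfloor\sqrt T\rfloor,\qquad K=\lceil2\Lambda/\epsilon^2\rceil,\qquad\eta=\epsilon\sqrt T/S,\qquad\sigma=6\eta\ell .$$
Since $\epsilon^2\ge S/\sqrt T$, we have $\eta\ge4$. Since $T-\tau\le\sqrt T$ and $\tau\ge T/2$, we also have
$$1/\sqrt\tau\le1/\sqrt T+1/T.\tag{6}$$

The team has one worker for each $K$-tuple from $\mathcal B_T$, with radius $\epsilon$ and accuracy $\delta=(\bar\kappa+4\epsilon)/\sqrt\tau$. It is *active* in the $\tau$ iterations $\lfloor\sqrt T\rfloor,\dots,T$, as long as it has a worker left. Thus only finitely many teams are active at any time.

Worker $i$ carries a weight $W_i$. The team proposes
$$\bar{\mathbf q}=\mathbb E\sum_iP_i(\boldsymbol\zeta)\,\mathbf q_i,\qquad P_i(\boldsymbol\zeta)\propto W_i\exp\big(\sigma\,\boldsymbol\zeta\cdot\mathbf X_i-\tfrac12\sigma^2|\mathbf X_i|^2\big),\tag{7}$$
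where $i$ ranges over the remaining workers and $\boldsymbol\zeta$ is a standard Gaussian vector. This vector is integrated out, so the algorithm is deterministic. Weights are updated with the positive decreasing function
$$\varphi(v)=\big(1-\min\{v,\tfrac12\}\big)\,e^{-4(v-1/2)_+}.$$

---

**Algorithm 2** TeamBoost

1. **Input:** the sample, the capping parameter $\nu$, and the families $\mathcal B_T$.
2. **Initialize:** Team $T$ has weight $V_T=1/(T(T+1))$. Every worker has weight $1$.
3. **Do for** $t=1,2,\dots$

   (a) Send the oracle the $V$-weighted average of the proposals (7) of the active teams, or the uniform distribution if no team is active. Receive $\mathbf u^t$, with edge $\gamma_t$.

   (b) For each active team, set $\bar z=\bar{\mathbf q}\cdot\mathbf u^t-\gamma_t$ and multiply its weight by $1-\bar z/4$.

   (c) For each worker $i$ of an active team, set $z_i=\mathbf q_i\cdot\mathbf u^t-\gamma_t$, multiply $W_i$ by $\varphi(\eta z_i)$, and pass $\mathbf u^t$ to the worker.

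4. **Output when stopped after $T$ iterations:** a combination $\mathbf w^T\in\mathcal P^T$ that maximizes $\min_{\mathbf b\in\mathcal B_T}\big(\rho_{\mathbf b}(\mathbf w)+\kappa_{\mathbf b}/\sqrt T\big)$.

---

Every query is an average of points of $\mathcal D$ and so respects the capping constraint. Step 4 is a linear program.

### 4.1 Iteration bounds for TeamBoost

**Theorem 2** *For every $T$ with $\epsilon_T\le\frac14$, the output of TeamBoost after $T$ iterations satisfies*
$$\rho_{\mathbf b}(\mathbf w^T)\ \ge\ g-\frac{\kappa_{\mathbf b}+6\epsilon_T}{\sqrt T}\qquad\text{for all }\mathbf b\in\mathcal B_T .$$
*For fixed $\Lambda$, we have $\epsilon_T\to0$ whenever $\ln M_T=o(T/\ln^3T)$.*

The proof uses two lemmas. The first limits how far a worker can move. The second shows that a worker's proposals receive, in total, almost as much edge as the actual queries, which forces the worker to move. Together they imply that every worker retires.

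**Lemma 1** *Suppose a worker has received $\tau$ hypotheses and has not retired. Let $J_j=J(\mathbf p^j,\mathbf q^j)$ and $s_j=\|\mathbf q^j-\mathbf q^{j-1}\|_1$. Then*
$$\sum_{j=1}^\tau s_j\le\big(\sqrt\tau+\tfrac12\big)J_0,\qquad\sum_{j=1}^\tau s_j^2\le2J_0^2,\qquad|\mathbf X|^2\le\Lambda+3\Lambda J_0(1+\log_2\tau).$$

*Proof.* Fix $i<j$. Let $f(\theta)$, for $0\le\theta\le1$, be the value of $J$ along the segment from state $i$ to state $j$. Write $f=f_1+f_2$ for the two terms of (4). The worker's feasible sets are nested, because $\widehat\gamma_t$ never increases. So the whole segment is feasible at step $i$, and $f(\theta)\le f(0)=J_i$.

Put $a_{kn}=b^k_n/K$, $\mathbf v=\mathbf p^j-\mathbf p^i$ and $\mathbf e=\mathbf q^j-\mathbf q^i-\mathbf d(\mathbf v)$. For $0<\theta<1$,
$$-f_1''=\sum_{k,n}\frac{a_{kn}v_{kn}^2}{I(p^i_{kn}+\theta v_{kn})},\qquad-f_2''\ge\frac{\|\mathbf e\|_N^2}{f_2}.$$
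Terms with zero numerator are omitted. The other denominators are positive, because the interior of a nondegenerate segment in an interval or a Euclidean ball avoids the boundary. By the Cauchy–Schwarz inequality,
$$\|\mathbf q^j-\mathbf q^i\|_1^2\le\Big(\sum_{k,n}a_{kn}|v_{kn}|+\|\mathbf e\|_N\Big)^2\le f\cdot(-f'')\le J_i\cdot(-f'').$$
Next, $\sum_ka_{kn}\le1/\nu$ and $I\le\frac12$ give $\|\mathbf d(\mathbf v)\|_N^2\le\Lambda\sum a_{kn}v_{kn}^2\le\frac\Lambda2(-f_1'')$. Also $\|\mathbf e\|_N^2\le\Lambda(-f_2'')$, since $f_2\le1\le\Lambda$. Hence $\|\mathbf q^j-\mathbf q^i\|_N^2\le\frac32\Lambda(-f'')$.

If $-f''\ge c$ on $(0,1)$, then
$$f(0)\ge f(\theta)\ge(1-\theta)f(0)+\theta f(1)+\tfrac c2\theta(1-\theta).$$
Subtracting $f(0)$, dividing by $\theta$ and letting $\theta\to0$ gives $f(0)-f(1)\ge c/2$. Therefore
$$\|\mathbf q^j-\mathbf q^i\|_1^2\le2J_i(J_i-J_j),\qquad\|\mathbf q^j-\mathbf q^i\|_N^2\le3\Lambda(J_i-J_j).\tag{8}$$

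Let $c_j=\sqrt{\tau-j}+\frac12$, so that $c_{j-1}-c_j\ge1/(2c_j)$. By (8) and the inequality of arithmetic and geometric means,
$$s_j\le c_j(J_{j-1}-J_j)+\frac{J_{j-1}}{2c_j}\le c_{j-1}J_{j-1}-c_jJ_j .$$
Summing proves the first claim. Summing $s_j^2\le2J_0(J_{j-1}-J_j)$ proves the second.

For the third, the intervals $(j^-,j]$ have at most $1+\log_2\tau$ different lengths, and intervals of equal length are disjoint. By (8), each length contributes at most $3\Lambda J_0$ to $|\mathbf X|^2$. The initial block contributes at most $\Lambda$. $\square$

**Lemma 2** *Suppose that in team $T$ either $\eta\ge\frac14$ and $\sigma=6\eta\ell$, or $\eta=\frac14$ and $\sigma=0$. If one of its workers has not retired after $\tau$ hypotheses, then*
$$\sum_{j=1}^\tau(\delta-s_j)\ \le\ \frac{K\ln M_T}\eta+2\eta\sum_{j=1}^\tau(s_j-\delta)^2+\frac{\sigma^2|\mathbf X|^2}{2\eta}+4\ln(T(T+1))+2 .$$

*Proof.* Step 3(b) preserves the sum of the team weights, because the $V$-weighted average of the $\bar z$ is zero. The weights stay positive since $|\bar z|\le2$, and initially they sum to at most $1$. So $V_T\le1$ at all times. Summing over the team's iterations,
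$$\sum\ln(1-\bar z/4)\le\ln(T(T+1)).\tag{9}$$

Define the potential
$$\Psi=\mathbb E\ln\sum_iW_i\exp\big(\sigma\,\boldsymbol\zeta\cdot\mathbf X_i-\tfrac12\sigma^2|\mathbf X_i|^2\big).$$
Each exponential has mean one, so initially $\Psi\le K\ln M_T$ by Jensen's inequality. Removing a worker does not increase $\Psi$. Neither does appending a block to every record, by Jensen's inequality in the new coordinates of $\boldsymbol\zeta$. We claim that the reweighting in step 3(c) changes $\Psi$ by
$$\Delta\Psi\le4\eta\ln(1-\bar z/4)+2\eta/T.\tag{10}$$

We apply the two factors of $\varphi$ in turn. First multiply $W_i$ by $e^{-\chi_i}$, where $\chi_i=4(\eta z_i-\frac12)_+\in[0,8\eta]$. Let $P'_i(\boldsymbol\zeta)$ be the resulting probabilities in (7), and let $\bar z'=\mathbb E\sum_iP'_iz_i$. The logarithm in $\Psi$ falls by
$$F(\boldsymbol\zeta)=\ln\sum_iP'_i(\boldsymbol\zeta)e^{\chi_i}\in[0,8\eta].$$
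By Jensen's inequality, $\bar F:=\mathbb EF\ge\mathbb E\sum_iP'_i\chi_i$.

The main point is that $\bar z'$ cannot be much smaller than $\bar z$ unless $\bar F$ is large. After $j$ hypotheses, $\sqrt N\mathbf q_i$ is the sum of the blocks $j,j^-,(j^-)^-,\dots,0$ of $\mathbf X_i$. There are at most $\ell$ of these blocks, and their positions are the same for all workers of the team. Let $\mathbf a$ equal $\mathbf u^t/\sqrt N$ in these blocks and zero elsewhere. Then $|\mathbf a|^2\le\ell$ and $\mathbf a\cdot\mathbf X_i=z_i+\gamma_t$.

The derivative of $F$ in direction $\mathbf a$ is therefore $\sigma\sum_i(P_i-P'_i)z_i$. Gaussian integration by parts gives
$$\sigma(\bar z-\bar z')=\mathbb E\big[(\mathbf a\cdot\boldsymbol\zeta)F\big]\le\sqrt\ell\,\Big(\sqrt{2\ell}\,\bar F+8\eta\,\mathbb E(Z-\sqrt{2\ell})_+\Big).$$
The inequality uses $xF\le\sqrt{2\ell}\,F+8\eta(x-\sqrt{2\ell})_+$ for real $x$. Moreover $\mathbb E(Z-\sqrt{2\ell})_+\le\phi(\sqrt{2\ell})\le1/(8T)$. With $\sigma=6\eta\ell$ we obtain
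$$\eta(\bar z-\bar z')\le\bar F/4+\eta/T .$$
This also holds when $\eta=\frac14$ and $\sigma=0$, because then all $\chi_i$ vanish. It follows that
$$\bar v:=\mathbb E\sum_iP'_i\min\{\eta z_i,\tfrac12\}=\eta\bar z'-\tfrac14\mathbb E\sum_iP'_i\chi_i\ \ge\ \eta\bar z-\bar F/2-\eta/T.\tag{11}$$

Now apply the remaining factor of $\varphi$. By Jensen's inequality, the total change is $\Delta\Psi\le-\bar F+\ln(1-\bar v)$. Let $z^*=\min\{\bar z,\bar v/\eta\}$. Then
$$\ln(1-\bar v)\le\ln(1-\eta z^*)\le4\eta\ln(1-z^*/4)\le4\eta\ln(1-\bar z/4)+2\eta(\bar z-z^*).$$
The second step is Bernoulli's inequality with exponent $4\eta\ge1$, and the third uses $z^*\le\bar z\le2$. By (11), $2\eta(\bar z-z^*)\le\bar F+2\eta/T$. This proves (10). Together with (9), it shows that at the end
$$\Psi\le K\ln M_T+4\eta\ln(T(T+1))+2\eta.\tag{12}$$

Keeping only the surviving worker in the sum gives $\Psi\ge\ln W-\frac12\sigma^2|\mathbf X|^2$. When this worker receives its $j$-th hypothesis $\mathbf u^t$, its value of $z$ is
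$$\mathbf q^{j-1}\cdot\mathbf u^t-\gamma_t\le s_j+\mathbf q^j\cdot\mathbf u^t-\widehat\gamma_t\le s_j-\delta .$$
Since $\varphi$ is decreasing, $\ln W\ge\sum_j\ln\varphi(\eta(s_j-\delta))$.

Finally, $\ln\varphi(v)\ge-v-2v^2$ for all $v$. For $v\le\frac12$ this follows from $\ln(1-v)\ge-v-v^2$. For $v>\frac12$ it reads $2v^2-3v+2-\ln2\ge0$, and this quadratic has negative discriminant. Comparing with (12) and dividing by $\eta$ proves the lemma. $\square$

*Proof of Theorem 2.* Write $\epsilon=\epsilon_T$. We first show that all workers of team $T$ retire by the end of iteration $T$.

Suppose one does not. We have $J_0\le\bar\kappa+\epsilon$ and $\sqrt\tau\,\delta=\bar\kappa+4\epsilon\le R$. Lemma 1 gives
$$\sum_j(\delta-s_j)\ge3\epsilon\sqrt\tau-\frac R2,\qquad\sum_j(s_j-\delta)^2\le\sum_js_j^2+\tau\delta^2\le3R^2,\qquad|\mathbf X|^2\le3\Lambda R\ell .$$
By Lemma 2,
$$3\epsilon\sqrt\tau\le\frac{K\ln M_T}\eta+\eta\big(6R^2+54\Lambda R\ell^3\big)+\Big(\frac R2+4\ln(T(T+1))+2\Big).$$
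We bound the three terms on the right.

- The first is at most $\frac34\epsilon\sqrt T$, because $K\le3\Lambda/\epsilon^2$ and $\ln M_T\le\epsilon^4T/(4\Lambda S)$.
- The second is at most $\eta S=\epsilon\sqrt T$, because $R\le\frac32\Lambda$.
- The third is at most $S\le\epsilon^2\sqrt T\le\frac14\epsilon\sqrt T$.

So $3\sqrt\tau\le2\sqrt T$, which contradicts $\tau\ge T/2$.

Now let $\mathcal C$ be the convex hull of the pairs $(\mathbf d',\kappa_{\mathbf b})$ with $\mathbf b\in\mathcal B_T$ and $\mathbf d'\in\mathcal D_{\mathbf b}$. By (3) and the minimax theorem,
$$\max_{\mathbf w\in\mathcal P^T}\min_{\mathbf b\in\mathcal B_T}\Big(\rho_{\mathbf b}(\mathbf w)+\frac{\kappa_{\mathbf b}}{\sqrt T}\Big)=\min_{(\mathbf q,c)\in\mathcal C}\Big(\max_{m\le T}\mathbf q\cdot\mathbf u^m+\frac c{\sqrt T}\Big).\tag{13}$$

Fix $(\mathbf q,c)\in\mathcal C$. It is the mean of a random pair $(\mathbf d',\kappa_{\mathbf b})$. Here $\|\mathbf d'\|_N^2\le\Lambda$, and $\kappa_{\mathbf b}\in[0,\sqrt{2\ln\Lambda}]$ has variance at most $\Lambda$. The average $(\bar{\mathbf d},\bar\kappa)$ of $K$ independent draws therefore satisfies
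$$\mathbb E\big[\|\bar{\mathbf d}-\mathbf q\|_N^2+(\bar\kappa-c)^2\big]\le2\Lambda/K\le\epsilon^2 .$$
Choose draws $\mathbf d^k\in\mathcal D_{\mathbf b^k}$ with $\|\bar{\mathbf d}-\mathbf q\|_N\le\epsilon$ and $\bar\kappa\le c+\epsilon$. Put $p_{kn}=d^k_n/b^k_n$, with $0/0=0$. Then $(\mathbf p,\mathbf q)$ is a state of the worker with caps $\mathbf b^1,\dots,\mathbf b^K$.

That worker retired in some iteration $t\le T$, so this state violates one of its edge constraints:
$$\max_{m\le T}\mathbf q\cdot\mathbf u^m>\widehat\gamma_t-\frac{\bar\kappa+4\epsilon}{\sqrt\tau}\ge g-\frac{c+5\epsilon}{\sqrt\tau}\ge g-\frac{c+6\epsilon}{\sqrt T}.$$
The last step uses (6) and $c+5\epsilon\le S\le\epsilon\sqrt T$. Hence (13) is at least $g-6\epsilon/\sqrt T$, as claimed. The statement about $\epsilon_T$ is immediate from (5). $\square$

**Corollary 3** *Let $\mathcal G$ be a nonempty family of subsets of the sample, each of size at least $\nu$. There are families $\mathcal B_T$ with $M_T\le(T+1)|\mathcal G|$ such that, whenever $\epsilon_T\le\frac14$,*
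$$\rho_{\mathbf 1_G/\mu}(\mathbf w^T)\ge g-\frac{\kappa(\mu/|G|)+7\epsilon_T}{\sqrt T}\qquad\text{for all }G\in\mathcal G\text{ and all }\mu\in[\nu,|G|].$$

*Proof.* For each $G$ include the caps $\mathbf 1_G/\mu_k$, $0\le k\le T$, where $\mu_k\in[\nu,|G|]$ solves $\kappa(\mu_k/|G|)=\frac kT\kappa(\nu/|G|)$. Given $\mu$, take the smallest $k$ with $\mu_k\le\mu$. By (3), the soft margin for $\mu$ is at least that for $\mu_k$. The two values of $\kappa$ differ by at most $R/T\le\epsilon_T$. Now apply Theorem 2. $\square$

### 4.2 Cheaper variants

Theorem 2 counts oracle calls. The algorithm uses $M_T^K$ workers per team and evaluates Gaussian integrals. The choice $\eta=\frac14$, $\sigma=0$ removes the integrals and yields two variants that solve only polynomially many convex programs per iteration.

In the first, $\Lambda$ and a radius $\epsilon\in(0,\frac14]$ are fixed. Then $K$ is a constant and each team has size polynomial in $M_T$. By Lemmas 1 and 2, all workers retire as soon as
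$$3\epsilon\sqrt\tau>4K\ln M_T+\tfrac32R^2+\tfrac12R+4\ln(T(T+1))+2 .$$
If also $2R\le\epsilon\sqrt T$, the rest of the proof of Theorem 2 applies unchanged. The gaps are thus at most $(\kappa_{\mathbf b}+6\epsilon)/\sqrt T$ for all large $T$ when $\ln M_T=o(\sqrt T)$.

The second variant treats the single soft margin of [23]. It depends only logarithmically on $N/\nu$, so it also covers the hard margin.

**Theorem 4** *Let $L=\ln(eTN/\nu)$. There is an algorithm that is given only the sample and $\nu$, runs $O(t^2)$ workers in iteration $t$, and after every $T\ge64L$ iterations has soft margin at least*
$$g-\frac{\kappa(\nu/N)}{\sqrt T}-\frac{33L}T .$$

*Proof.* Write $\kappa=\kappa(\nu/N)$ and $r=16L/\tau\le\frac12$. Give each such $T$ a team with $\eta=\frac14$, $\sigma=0$ and a single worker. The worker has the one cap $\mathbf 1/\nu$, radius $0$ and accuracy $\delta=\kappa/\sqrt\tau+r$. If it does not retire, Lemmas 1 and 2 give
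$$\tau r-\frac\kappa2\le\kappa^2+\frac{\tau\delta^2}2+4\ln(T(T+1))+2 .$$
Since $\tau\delta^2/2\le\kappa^2+\tau r/2$ and $\kappa^2\le2\ln\Lambda$, this implies $\tau r/2<8L$, a contradiction.

So the worker retires, and every $\mathbf d\in\mathcal D$ has $\max_{m\le T}\mathbf d\cdot\mathbf u^m>g-\delta$. By the minimax theorem the output has soft margin at least $g-\delta$. The claim follows from (6), $\kappa\le L$ and $r\le32L/T$. $\square$

## 5 Numerical comparison

We report no experiments. Table 1 lists the leading coefficients of the iteration bounds for one soft margin on the whole sample.

| $\beta=\nu/N$ | 0.01 | 0.1 | 0.4 | 0.5 | 0.9 |
|---|---|---|---|---|---|
| SoftBoost: $2\ln(1/\beta)$ | 9.21 | 4.61 | 1.83 | 1.39 | 0.211 |
| TeamBoost and lower bound: $\kappa(\beta)^2$ | 7.10 | 3.08 | 0.933 | 0.637 | 0.038 |

**Table 1:** Coefficient of $1/\delta^2$ as $\delta\to0$.

The difference is larger when there are many requirements. Suppose the sample is covered by groups of size $2\nu$, and we ask that the lower half of each group have average margin $g-\delta$. Bound (1) is then $2\ln(N/\nu)/\delta^2$, while (2) is $(2/\pi+o(1))/\delta^2$. The logarithm has left the leading term altogether. For $\nu=N/100$ the coefficients are $9.21$ and $0.637$. This comparison is asymptotic, and the constants in (5) are far too large for Theorem 2 to predict behavior at practical values of $T$.

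## 6 Conclusion

For a fixed ratio $\nu/N$, the number of oracle calls needed for one soft margin problem asymptotically suffices for almost exponentially many. They are solved by one combined hypothesis, without knowledge of the accuracy or of the weak learner's guarantee. The leading constant is optimal among bounds that, like that of [23], do not depend on $g$. The permitted range of $\ln M$ is optimal up to a factor $\ln^3T$.

Three questions remain open. First, up to logarithms, the extra gap caused by $M$ caps lies between $(\ln M)^{1/2}/T$ and $(\ln M)^{1/4}/T^{3/4}$ in the range covered by Theorem 1(b), and we do not know its true order. Second, Theorem 2 needs $T$ to be roughly quadratic in $N/\nu$. Some polynomial dependence is unavoidable, since singleton groups give the hard margin, to which the lower bound of [13] applies, but the right exponent is unclear. Third, we do not know whether the full range of Theorem 2 can be reached in time polynomial in $N$, $M$ and $T$.
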